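\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\wk}{\mathsf w}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Cover Times for Credal Kernels and Steered Walks]{Cover Times and
Envelope Bounds for Credal Kernels and Steered Random Walks}
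\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Credal sets; imprecise Markov chains; Markov decision processes;
cover time; biased random walks; support functionals}
\subjclass[2020]{Primary 60J10, 05C81; Secondary 90C40, 68W25}

\begin{document}

\begin{abstract}
Let $V$ be a set of $n$ states, and let a controller choose the law of each
step from a finitely generated credal set attached to the current state. For
every communicating system of this kind, we determine the least expected time
needed to visit all states up to a factor $O(\log^2n)$. The answer depends only
on the support functional of one convex set of functions, defined by the lower
envelope operator. It gives a deterministic polynomial time approximation, and
a strategy within $O(\log^3n)$ of optimal that remembers a single state. We then
study the random walk on a graph that can be steered with probability $\eps$ at
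each step, with no bound on the degrees. For an explicit
$\gamma=\gamma(\eps)\in[1/2,1)$, the worst hitting time on $n$ vertices has order
exactly $n^{2\gamma}$, and the worst cover time of a regular graph is
$n^{2(1+\gamma)/3}$ up to a factor $O(\log^2n)$. Both exponents equal one if and
only if $\eps\geq3-2\sqrt2$. In particular, the nearly linear cover time that
Bukh and Dubroff proved for bounded degrees extends to all regular graphs in
this range of $\eps$, and in no larger one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A credal kernel on a finite set $V$ assigns to each state $x$ a credal set
$\Gamma(x)$, that is, a nonempty closed convex set of probability measures on
$V$. Read as a description of ambiguity, it is an imprecise Markov chain
\cite{dCHQ}. Read as a list of options, it is a Markov decision process: a
controller at $x$ picks the law of the next state from $\Gamma(x)$. We write
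$\thit$ for the least expected time in which the controller can reach a target,
and $\tcov$ for the least expected time in which it can visit all $n=|V|$
states. Both are maximized over the initial state, and $\thit$ also over the
target.

Our main example is the \emph{$\eps$-steered walk}, or $\eps$-biased walk, on a
connected graph \cite{ABKLP,HSS}. At each step, with probability $1-\eps$ the
walker moves to a uniformly chosen neighbor, and with probability $\eps$ the
controller selects the neighbor. Bukh and Dubroff \cite{BD} showed that any
fixed $\eps>0$ suffices to cover a graph of bounded degree in $n^{1+o(1)}$
steps. Computing $\tcov$ exactly is NP-hard, and PSPACE-complete on directed
graphs \cite{HSS}.

To our knowledge, this work leaves three questions unanswered. Is there a
tractable quantity that determines $\tcov$, up to logarithmic factors, for every
individual graph or kernel? How large can $\thit$ be on $n$ vertices? Can
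regularity replace bounded degree in the theorem of Bukh and Dubroff?

The usual tools address only the two extreme cases of the first question. With
no control, Matthews' bound gives $\tcov\le(1+\ln n)\thit$ \cite{Matthews}. With
deterministic control, $\tcov$ is the value of a traveling salesman problem, and
it can be of order $n\thit$. In between, different targets call for different
steering, while the walk also finds many targets by accident. An optimal
strategy may depend on the whole set of visited states, so the natural dynamic
program has exponential size.

Our approach has parallels in the work of Caprio, Chen, Chau and Muandet on credal
dynamics \cite{CCCM}. They confine all trajectories of a time varying update by
means of envelopes that do not depend on time, and they use support functionals
to turn Lipschitz estimates for an envelope operator into statements about sets
of laws. Both ideas have analogues here. All the exponentially many value functions of the
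covering problem lie in one convex set $\cS$ defined by the lower envelope
operator, and we show that the support functional of $\cS$ nearly determines
$\tcov$. For steered walks there is no contraction, and a sharp weak type
estimate for the slopes of functions in $\cS$ takes the place of the Lipschitz
estimate.

To state the results, put $\eps_\star\coloneqq3-2\sqrt2\approx0.1716$. For
$0<\eps\le\eps_\star$, let $\gamma=\gamma(\eps)$ be the unique solution in
$[1/2,1)$ of
\begin{equation}\label{eq:gamma}
 (1-\eps)\,\gamma^{\gamma}(1-\gamma)^{1-\gamma}=\eps^{1-\gamma},
\end{equation}
and put $\gamma(\eps)\coloneqq1/2$ for $\eps_\star<\eps\le1$. Then
$\gamma(\eps)>1/2$ exactly when $\eps<\eps_\star$, and $\gamma(\eps)\to1$ as
$\eps\to0$.

\textbf{Main Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $W\subseteq V$, let $\theta(W)$ be the least long run average time per
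move between distinct states of $W$, and let $\Theta=\max_W|W|\theta(W)$. For
every communicating, finitely generated credal kernel, we prove that
\[
 \tfrac12\Theta\le\tcov\le C\,\Theta\log^2n .
\]
The proof gives a deterministic polynomial time $O(\log^2n)$-approximation of
$\tcov$. We also compute a strategy within $O(\log^3n)$ of optimal. See
Section~\ref{sec:cover}.

\item For the $\eps$-steered walk, the largest value of $\thit$ among graphs with
$n$ vertices and at most $m$ edges has order exactly $n(m/n)^{2\gamma-1}$. Thus
every vertex of every graph can be reached in $O(n)$ steps if and only if
$\eps\ge\eps_\star$. The slope estimate is proved in Section~\ref{sec:slope} and
applied in Section~\ref{sec:hit}.

\item Up to a factor $O(\log^2n)$, the largest value of $\tcov$ among $d$-regular
graphs with at most $n$ vertices is
\[
 n+\frac nd\,\min\Bigl\{d^2,\frac nd\Bigr\}^{\gamma}.
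\]
For $\eps<\eps_\star$ the worst degree has order $n^{1/3}$, and the resulting
exponent $2(1+\gamma)/3$ tends to $4/3$ as $\eps\to0$. See
Section~\ref{sec:regular}.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:kernels}
introduces $\cS$, and Section~\ref{sec:conclusion} lists what remains unproved.

\section{Related Work}\label{sec:related}

The problem comes from the literature on steered walks. The methods have parallels in
credal dynamics, and draw on cover times and tours and on hierarchical constructions in
algorithm design.

\textbf{Credal Dynamics.}
Imprecise Markov chains are usually analyzed through their lower and upper
transition operators \cite{dCHQ}. The envelope and support functional viewpoint
that we use resembles that of \cite{CCCM}. That paper studies fixed points and
convergence, and does not consider hitting or covering. We borrow its terminology
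but do not need its theorems.

\textbf{Steered Random Walks.}
Azar, Broder, Karlin, Linial and Phillips \cite{ABKLP} introduced the model and
showed that optimal hitting strategies can be found in polynomial time.
Haslegrave, Sauerwald and Sylvester \cite{HSS} allowed history dependent
steering. They bounded hitting and cover times in terms of mixing parameters of
the simple random walk, and proved the hardness results above. A companion model
lets the controller choose between two random neighbors \cite{GHSS}.
Olesker-Taylor, Sauerwald and Sylvester \cite{OSS} obtained linear cover time on
regular expanders of bounded degree. Bukh and Dubroff \cite{BD} handled all
graphs of bounded degree by covering them with pieces of small diameter, and
also gave bounds for unrestricted graphs. Tung and Ueltzen \cite{TU} improved
those covers and the resulting bound. Our argument uses no decomposition of the
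graph, and its estimate is two-sided on every instance.

\textbf{Cover Times and Tours.}
For uncontrolled reversible chains, Matthews' bound was sharpened by Kahn, Kim,
Lov\'asz and Vu \cite{KKLV}, and Ding, Lee and Peres \cite{DLP} determined the
cover time up to constants. For the asymmetric traveling salesman problem,
Frieze, Galbiati and Maffioli \cite{FGM} obtained a logarithmic approximation by
repeatedly finding a cheap cycle cover and keeping one point of each cycle. Our
nested sets are a stochastic version of their scheme. Their final step, which
splices the cycles into one tour, is not available here, because a random
detour need not end where it began. Optimal stopping rules with a prescribed
final law were studied by Lov\'asz and Winkler \cite{LW}.

\textbf{Other Borrowed Ingredients.}
Repeated elimination of a diagonally dominant set of states is used in the
Laplacian solvers of Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS}.
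Independent Laplace variables arranged along a hierarchy appear in the private
counters of \cite{DNPR,CSS}. The truncated test functions of
Section~\ref{sec:slope} are standard in elliptic regularity theory.
Section~\ref{sec:regular} uses the excess resistance argument of Coppersmith,
Feige and Shearer \cite{CFS} and a theorem of Singh and Lau \cite{SL}.

\section{Credal Kernels: The Envelope Set and Its Support Functional}
\label{sec:kernels}

This section fixes the model and records two elementary facts. Throughout,
$n=|V|\ge2$, the point mass at $x$ is $\delta_x$, and
$\sigma f\coloneqq\sum_x\sigma(x)f(x)$ for a signed measure $\sigma$.

\begin{definition}[Credal Kernel and Strategy]
A \emph{credal kernel} assigns to each $x\in V$ the convex hull
$\Gamma(x)=\co\mathcal A(x)$ of a nonempty finite set $\mathcal A(x)$ of
probability measures on $V$. We always assume that it is \emph{communicating}:
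some irreducible stochastic matrix has its $x$th row in $\Gamma(x)$ for all $x$.
A \emph{strategy} selects the conditional law of $X_{t+1}$ from $\Gamma(X_t)$,
using the past and auxiliary randomness.
\end{definition}

In algorithmic statements, the sets $\mathcal A(x)$ are given as lists of
rational vectors. For $U\subseteq V$, let $f_U(x)$ be the infimum over strategies
of the expected time to visit every state of $U$ from $X_0=x$. The initial state
counts as visited. These values are finite, and
\[
 \tcov=\max_xf_V(x),\qquad \thit=\max_{x,y}f_{\{y\}}(x).
\]
Define the lower envelope operator and the \emph{envelope set} by
\[
 \mathcal Lf(x)\coloneqq\min_{p\in\Gamma(x)}pf,\qquad
 \cS\coloneqq\{f\in\R^V:f\le1+\mathcal Lf\}.
\]
The set $\cS$ is a convex polyhedron containing the constants.

\begin{lemma}[Envelope Trapping]\label{lem:trap}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
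\item $f_\emptyset=0$, the map $U\mapsto f_U$ is inclusion-monotone, and
$f_U(x)=f_{U\setminus\{x\}}(x)$.
\item $f_U\in\cS$ for every $U\subseteq V$.
\item If $f\in\cS$, then $\E[f(X_\tau)-f(X_{\tau'})]\le\E[\tau'-\tau]$ for every
strategy and all integrable stopping times $\tau\le\tau'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), take one step with an arbitrary law
$p\in\Gamma(x)$ and then cover $U$ nearly optimally. This shows that
$f_U(x)\le1+pf_U$. For (c), the process $t+f(X_t)$ is a submartingale with
bounded increments, so optional stopping applies.
\end{proof}

By part (c), every $f\in\cS$ has oscillation at most $\thit$. Hence the support
functional
\[
 h(\sigma)\coloneqq\sup_{f\in\cS}\sigma f
\]
is finite, nonnegative and sublinear on signed measures of total mass zero.

\begin{lemma}[The Support Functional as an Access Time]\label{lem:access}
If $\sigma$ has total mass zero, then
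\begin{equation}\label{eq:lp}
 h(\sigma)=\min\Bigl\{\sum_{x}\sum_{p\in\mathcal A(x)}\beta(x,p):\ \beta\ge0,\
 \sum_{x}\sum_{p\in\mathcal A(x)}\beta(x,p)(\delta_x-p)=\sigma\Bigr\}.
\end{equation}
For a probability measure $\nu$, the value $h(\delta_z-\nu)$ is the least
expected duration of a strategy that starts at $z$ and stops at a state with
law $\nu$. An optimal strategy depends only on the current state and can be
computed in polynomial time.
\end{lemma}

\begin{proof}
The set $\cS$ is defined by the inequalities $(\delta_x-p)f\le1$, so
\eqref{eq:lp} is linear programming duality. Let $\beta$ be optimal for
$\sigma=\delta_z-\nu$, and put $w(x)=\nu(x)+\sum_p\beta(x,p)$. At $x$, stop with
probability $\nu(x)/w(x)$, and use $p$ with probability $\beta(x,p)/w(x)$. If $Q$
is the resulting substochastic matrix on the support of $w$, the constraint in
\eqref{eq:lp} reads $w=\delta_z+wQ$. Thus $\sum_{t\ge0}\delta_zQ^t\le w$. The
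expected duration is therefore at most $\sum\beta$. The final law is a
probability measure bounded by $\nu$, so it equals $\nu$. By
Lemma~\ref{lem:trap}(c), no strategy is faster.
\end{proof}

\section{Switching Costs and the Optimal Cover Time}\label{sec:cover}

We now show that $h$ determines $\tcov$ up to a factor $O(\log^2n)$. In this
section, $C$ denotes an absolute constant.

\subsection{Ladders and Random Target Sets}

\begin{definition}[Ladder]
A \emph{ladder of height $J$} consists of sets
\[
 V=W_0\supseteq W_1\supseteq\dots\supseteq W_J=\{o\}
\]
and, for each $z\in W_j\setminus W_{j+1}$, a probability measure $M(z,\cdot)$ on
$W_j$ such that $M(z,W_{j+1})\ge1/2$. Its \emph{load} is
\[
 \Lambda\coloneqq\sup_{f\in\cS}\sum_{z\ne o}|f(z)-Mf(z)|.
\]
\end{definition}

The next proposition is the central step. By Lemma~\ref{lem:trap}(a), the value
$f_U(z)$ does not depend on whether $z\in U$. We use this to build a divergence
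free vector field with values in $\cS$.

\begin{proposition}[Ladder Bound]\label{prop:ladder}
For every ladder of height $J$ and load $\Lambda$,
\[
 \tcov\le\bigl(8J+16\ln(8n)+2\bigr)\Lambda .
\]
\end{proposition}

\begin{proof}
Run the Markov chain $M$ until it reaches $o$. For $z\neq o$, let $H(x,z)$ be the
expected number of visits to $z$ from $x$. The chain leaves
$W_j\setminus W_{j+1}$ with probability at least $1/2$ at each step, and it never
returns. Hence
\begin{equation}\label{eq:green}
 0\le H(x,z)\le2,\qquad \sum_{z\ne o}H(x,z)\le2J .
\end{equation}
For $\xi\in\R^V$, put $B\xi=(\xi(z)-M\xi(z))_{z\ne o}$. The linear map
$\xi\mapsto(t,a)=(\xi(o),B\xi)$ is invertible, with inverse
$\xi=t\mathbf 1+Ha$.

Let $U(\xi)=\{z:\xi(z)>0\}$ and $\Phi(\xi)=f_{U(\xi)}$. Then
$\Phi:\R^V\to\cS$ is bounded and measurable, and its $z$th component does not
depend on $\xi(z)$. Given $\chi\in C_c^\infty(\R)$, set
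\[
 \rho(\xi)=\chi(\xi(o))\,e^{-\|B\xi\|_1}.
\]
This function is Lipschitz, and both $\rho$ and $\nabla\rho$ decay exponentially.
Integrating first in the variable $\xi(z)$ gives
$\int\Phi_z\,\partial_z\rho\,\mathrm d\xi=0$ for each $z$. Sum over $z$ and change
to the coordinates $(t,a)$. This yields
\[
 \iint\Bigl(\chi'(t)\,\Phi_o-\chi(t)\sum_{z\ne o}\sgn(a_z)\,(B\Phi)_z\Bigr)
 e^{-\|a\|_1}\,\mathrm da\,\mathrm dt=0 .
\]
Since $\Phi$ takes values in $\cS$, the inner sum has absolute value at most
$\Lambda$.

Now let the $a_z$ be independent, each with density $\frac12e^{-|s|}$, and define
\[
 \varphi(t)=\E f_{U(t\mathbf 1+Ha)}(o).
\]
We have shown that $|\int\chi'\varphi|\le\Lambda\int|\chi|$ for every $\chi$. Thus
$\varphi$ agrees almost everywhere with a $\Lambda$-Lipschitz function. It is
nondecreasing by Lemma~\ref{lem:trap}(a), so it agrees with that function
everywhere.

For $0\le s\le1/2$, we have $\E e^{\pm sa_z}=(1-s^2)^{-1}\le e^s$. By
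\eqref{eq:green}, it follows that $\E\exp(\pm Ha(x)/4)\le e^{J/2}$. With
$L=2J+4\ln(8n)$, Markov's inequality gives
\[
 \Pr(\|Ha\|_\infty\ge L)\le2ne^{J/2-L/4}=\tfrac14 .
\]
Outside this event, $U(L\mathbf 1+Ha)=V$ and $U(-L\mathbf 1+Ha)=\emptyset$.
Therefore $\varphi(L)\ge\frac34f_V(o)$ and $\varphi(-L)\le\frac14f_V(o)$. The
Lipschitz bound gives $f_V(o)\le4L\Lambda$. Finally, \eqref{eq:green} gives
$f_V(x)-f_V(o)=HBf_V(x)\le2\Lambda$ for every $x$.
\end{proof}

The simplest ladders come from ordering the states along a tree.

\begin{corollary}[Spanning Tree Bound]\label{cor:tree}
For every tree $T$ with vertex set $V$,
\[
 \tcov\le C\log^2n\,\sup_{f\in\cS}\sum_{xy\in T}|f(x)-f(y)|.
\]
\end{corollary}

\begin{proof}
List $V$ as $x_0,\dots,x_{n-1}$ in the order of first visits by a depth first
traversal of $T$. The traversal uses each edge twice, so
\[
 \sum_i|f(x_i)-f(x_{i-1})|\le2\sum_{xy\in T}|f(x)-f(y)|.
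\]
Take $J=\lceil\log_2n\rceil$ and $W_j=\{x_i:2^j\text{ divides }i\}$. For
$x_i\in W_j\setminus W_{j+1}$, let $M(x_i,\cdot)$ be the point mass at
$x_{i-2^j}$. For fixed $j$, the index intervals $(i-2^j,i]$ are disjoint. Hence
the load is at most $2J$ times the supremum in the statement, and
Proposition~\ref{prop:ladder} applies.
\end{proof}

\subsection{A Two-Sided Estimate}

To obtain a bound that is always nearly sharp, we need ladders whose rows are
adapted to the randomness of the kernel.

\begin{definition}[Switching Cost]
Let $W\subseteq V$ and $|W|\ge2$. A \emph{circulation on $W$} is a nonnegative
matrix $F$, supported on $W\times W$, with zero diagonal and with
$\sum_yF(z,y)=\sum_yF(y,z)\eqqcolon\mu_F(z)$ for all $z$. Its cost is
\[
 \cost(F)\coloneqq\sum_{z\in W}h\Bigl(\sum_yF(z,y)(\delta_z-\delta_y)\Bigr).
\]
The \emph{switching cost} $\theta(W)$ is the least cost of a circulation on $W$
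of total mass one. We put $\Theta\coloneqq\max_{|W|\ge2}|W|\,\theta(W)$.
\end{definition}

By Lemma~\ref{lem:access}, $\theta(W)$ is the least mean time per transition at
which the controller can emulate a stationary Markov chain on $W$ that never
stays put. The cost is sublinear in $F$. By \eqref{eq:lp}, an optimal circulation
is found by one linear program of polynomial size.

\begin{lemma}[One Elimination Step]\label{lem:step}
Let $|W|\ge2$. One can find in polynomial time a circulation $F$ on $W$ and sets
$A,Y\subseteq W$ such that $|A|\ge|W|/16$, $|Y|\ge2$,
$\cost(F)\le2|Y|\theta(Y)$, and
\[
 \mu_F(z)=1,\qquad F(z,W\setminus A)\ge\tfrac12\qquad\text{for every }z\in A .
\]
\end{lemma}

\begin{proof}
Start with $F=0$, and call $z$ \emph{saturated} when $\mu_F(z)=1$. While the set
$Y'$ of unsaturated states of $W$ has more than $|W|/2$ elements, take a
circulation attaining $\theta(Y')$. Add to $F$ its largest multiple that keeps
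$\mu_F\le1$. Each round saturates a new state, so there are at most $|W|$ rounds.
The multiples solve a triangular linear system whose coefficients come from
optimal vertices of the linear programs, so they have polynomial bit size.

Among the sets $Y'$ used, let $Y$ have the largest switching cost. The final $F$
has mass at most $|W|$, and therefore
$\cost(F)\le|W|\theta(Y)\le2|Y|\theta(Y)$.

The final set $Z$ of saturated states has $|Z|\ge|W|/2$. Color its elements one
at a time with four colors. Give $z$ the color that minimizes the sum of
$F(z,y)+F(y,z)$ over earlier states $y$ of that color. The monochromatic pairs
then have total weight at most $|Z|/4$. Hence at least half of the states of $Z$
send weight at most $1/2$ to their own color class. At least $|Z|/8$ of these
states share a color, and we let $A$ consist of them.
\end{proof}

\begin{theorem}[Cover Time of a Credal Kernel]\label{thm:main}
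Every communicating credal kernel on $n$ states satisfies
\[
 \tfrac12\Theta\le\tcov\le C\,\Theta\log^2n .
\]
Moreover, a deterministic polynomial time algorithm finds a set $Y$ such that
both inequalities hold with $\Theta^*\coloneqq|Y|\theta(Y)$ in place of $\Theta$.
\end{theorem}

\begin{proof}
Fix $W$ with $k=|W|\ge2$, and let $\eta>0$. Start at a state of $W$, cover $W$,
and return to the initial state, in expected time at most $2\tcov+\eta$. Let
$0=\tau_1<\dots<\tau_k$ be the times of first visits to the states of $W$, and
let $\tau_{k+1}$ be the time of the final return. For $z\in W$, let $\tau(z)$ be
the time of the first visit to $z$, and let $\tau'(z)$ be the next time in this
list. Both are stopping times. Define
\[
 F(z,y)=\Pr(X_{\tau'(z)}=y).
\]
The map $z\mapsto X_{\tau'(z)}$ is a cyclic permutation of $W$, so $F$ is a
circulation of mass $k$. Lemma~\ref{lem:trap}(c) gives
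$h(\delta_z-F(z,\cdot))\le\E[\tau'(z)-\tau(z)]$. Summing over $z$, we obtain
$k\theta(W)\le\E\tau_{k+1}\le2\tcov+\eta$. This proves the lower bound.

For the upper bound, put $W_0=V$. While $|W_j|\ge2$, apply
Lemma~\ref{lem:step} to $W_j$, obtain $F_j,A_j,Y_j$, and put
$W_{j+1}=W_j\setminus A_j$. This set is nonempty because it receives positive
weight from $A_j$. The process ends at a singleton after $J\le16\ln n$ steps. The
rows $M(z,\cdot)=F_j(z,\cdot)$, for $z\in A_j$, define a ladder.

Let $\Theta^*=\max_j|Y_j|\theta(Y_j)\le\Theta$. For $f\in\cS$ and fixed $j$, the
numbers
\[
 s_z=\sum_yF_j(z,y)(f(z)-f(y))
\]
sum to zero. The positive part of $s_z$ is at most the $z$th term of
$\cost(F_j)$. Thus
\[
 \sum_{z\in A_j}|f(z)-Mf(z)|\le\sum_z|s_z|=2\sum_z(s_z)_+
 \le2\cost(F_j)\le4\Theta^* .
\]
The load is at most $4J\Theta^*$, and Proposition~\ref{prop:ladder} completes the
proof.
\end{proof}

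\begin{remark}[One Logarithm Is Necessary]
For simple random walk on the complete graph,
$\theta(W)\le(n-1)/(|W|-1)$. Hence $\Theta\le2n$, whereas $\tcov\sim n\ln n$.
\end{remark}

\subsection{A Strategy That Remembers One State}

Proposition~\ref{prop:ladder} bounds the optimal value without exhibiting a
strategy. The same circulations give an explicit strategy, at the price of one
more logarithm.

\begin{theorem}[Efficient Covering Strategy]\label{thm:strategy}
One can compute in polynomial time a strategy whose expected cover time, from
every initial state, is at most $C\,\tcov\log^3n$. Apart from the current
position, its memory consists of one element of $V$.
\end{theorem}

\begin{proof}
Keep the notation of the preceding proof. Put $F=\sum_jF_j$, $\mu=\mu_F$, and
$K(z,y)=F(z,y)/\mu(z)$. The measure $\mu$ is positive and invariant for $K$, and
every state leads to $o$. Hence $K$ is irreducible.

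The strategy emulates $K$. From $z$, it follows the rule of
Lemma~\ref{lem:access} with final law $K(z,\cdot)$, and then repeats from the
state where that rule stops. It only needs to remember $z$. One such leg has mean
duration $c(z)=h(\delta_z-K(z,\cdot))$, and $\mu c=\cost(F)\le2J\Theta^*$.

Fix $v\in V$. Let $u(x)$ be the expected elapsed time until the emulated chain,
started at $x$, is at $v$, and let $u^*=\max u$. Then $u(v)=0$, and $u=c+Ku$ off
$v$. Put $\mathcal E_j=\sum_{z,y}F_j(z,y)(u(z)-u(y))^2$. Since $F$ has equal row
and column sums,
\[
 \sum_j\mathcal E_j=2\sum_z\mu(z)u(z)(u-Ku)(z)\le4J\Theta^*u^* .
\]
Each $z\in A_j$ has $F_j(z,W_{j+1})\ge1/2$, so some $y\in W_{j+1}$ satisfies
$(u(z)-u(y))^2\le2\mathcal E_j$. Following such steps to $o$ and using the
Cauchy-Schwarz inequality, we get
\[
 |u(x)-u(o)|\le\sum_j\sqrt{2\mathcal E_j}\le J\sqrt{8\Theta^*u^*}
 \qquad\text{for every }x .
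\]
As $u(v)=0$, this gives $u^*\le32J^2\Theta^*$.

We finish with Matthews' argument \cite{Matthews}. Order $V$ uniformly at random,
independently of the process. With probability $1/i$, the $i$th state is the last
of the first $i$ states to be visited by the emulated chain. In that case,
reaching it takes additional expected time at most $32J^2\Theta^*$. Otherwise it
takes no additional time. The expected cover time is thus at most
$32J^2\Theta^*(1+\ln n)$, and $\Theta^*\le2\tcov$.
\end{proof}

\section{Steered Walks: A Slope Estimate and Its Extremal Configurations}
\label{sec:slope}

From now on, $G=(V,E)$ is a connected simple graph, $P$ is its simple random
walk, and
\[
 \mathcal A(x)=\{(1-\eps)P(x,\cdot)+\eps\delta_y:y\sim x\}.
\]
Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on
$\eps$. The sets $\Gamma(x)$ increase with $\eps$, so $\thit$ and $\tcov$ are
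nonincreasing in $\eps$.

In this section, we assume that $\eps\le\eps_\star$. The logarithm of the ratio of
the left side of \eqref{eq:gamma} to its right side is strictly convex in
$\gamma$. It is negative at $\gamma=1$, and at $\gamma=1/2$ it equals
$\ln\frac{1-\eps}{2\sqrt\eps}$, which is positive for $\eps<\eps_\star$ and zero
for $\eps=\eps_\star$. For fixed $\gamma<1$, it tends to infinity as $\eps\to0$.
This justifies the statements made after \eqref{eq:gamma}.

Put $q=1/\gamma\in(1,2]$ and $r=(1-\gamma)/(\eps\gamma)$. The weighted arithmetic
and geometric mean inequality, with weights $1-\gamma$ and $\gamma$, gives
\begin{equation}\label{eq:amgm}
 (1-\eps)a^{q-1}b\le\eps a^q+b^q\qquad(a,b\ge0).
\end{equation}
Equation \eqref{eq:gamma} also says that $(1-\eps)r^{1-\gamma}=1+\eps r$.
Consequently,
\begin{equation}\label{eq:r}
 r>1,\qquad \frac{(1-\eps)r}{1+\eps r}=r^\gamma .
\end{equation}

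\subsection{A Weak Type Estimate}

Fix $f\in\cS$. Define its \emph{slope} at a vertex and along an edge by
\[
 g(x)=\max_{y\sim x}\,(f(x)-f(y))_+,\qquad g_{xy}=\max\{g(x),g(y)\}.
\]
The condition $f\le1+\mathcal Lf$ implies that
\begin{equation}\label{eq:slope}
 \eps g\le1+(1-\eps)(Pf-f).
\end{equation}
Indeed, the two inequalities coincide where $g(x)>0$, and elsewhere
$Pf(x)\ge f(x)$. Multiplying by the degree and summing, we obtain
\begin{equation}\label{eq:l1}
 \sum_x\deg(x)g(x)\le2|E|/\eps .
\end{equation}
To improve this to exponent $q$, define for $E'\subseteq E$
\[
 \wk(E')\coloneqq\sup_{\lambda>0}\lambda^q\,|\{e\in E':g_e\ge\lambda\}|.
\]

\begin{lemma}[Localized Slope Estimate]\label{lem:slope}
Let $E''\subseteq E'\subseteq E$. Let $\omega:V\to[0,1]$ equal $1$ at both ends
of every edge in $E''$, and $0$ at both ends of every edge outside $E'$. Then
\begin{equation}\label{eq:local}
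 \frac\eps4\,\wk(E'')\le4\,\wk(E')^{1-\gamma}|E'|^\gamma
 +\sum_{xy\in E'}|\omega(x)-\omega(y)|\,g_{xy}^q .
\end{equation}
In particular, $\wk(E)\le C|E|$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$, and put $\psi=\min\{g,\lambda\}^{q-1}$. Write each edge as
$e=xy$ with $f(x)\le f(y)$. Then $D_e=f(y)-f(x)$ lies in $[0,g(y)]$. Set
\[
 A_e^-=\bigl(\eps g(x)-(1-\eps)D_e\bigr)\psi(x),\qquad
 A_e^+=\bigl(\eps g(y)+(1-\eps)D_e\bigr)\psi(y).
\]
Multiply \eqref{eq:slope} by $\omega\psi\deg$, sum over the vertices, and group
the terms by edges. This gives
\begin{equation}\label{eq:tested}
 \sum_{e=xy\in E'}\bigl(\omega(x)A_e^-+\omega(y)A_e^+\bigr)
 \le2\sum_{e\in E'}g_e^{q-1}.
\end{equation}

Let $a=\min\{g(x),\lambda\}$ and $b=\min\{g(y),\lambda\}$. Then
\[
 A_e^-+A_e^+\ge\eps\lambda^{q-1}(g_e-\lambda)_+
 +\bigl[\eps a^q+\eps b^q-(1-\eps)D_e(a^{q-1}-b^{q-1})\bigr].
\]
If $a\le b$, the bracket is nonnegative. If $a>b$, then $b=g(y)\ge D_e$. In that
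case the bracket is at least $\eps a^q+b^q-(1-\eps)a^{q-1}b$, which is
nonnegative by \eqref{eq:amgm}. Also, $0\le A_e^+\le g_e^q$. Write each summand on
the left of \eqref{eq:tested} as
$\omega(x)(A_e^-+A_e^+)+(\omega(y)-\omega(x))A_e^+$. We conclude that
\[
 \eps\lambda^q\,|\{e\in E'':g_e\ge2\lambda\}|
 \le2\sum_{e\in E'}g_e^{q-1}+\sum_{xy\in E'}|\omega(x)-\omega(y)|\,g_{xy}^q .
\]
The $i$th largest value of $g_e$ on $E'$ is at most $(\wk(E')/i)^\gamma$. Hence
$\sum_{e\in E'}g_e^{q-1}\le q\,\wk(E')^{1-\gamma}|E'|^\gamma$. Taking the
supremum over $\lambda$ and using $q\le2$ proves \eqref{eq:local}. For the last
assertion, take $\omega=1$ and $E''=E'=E$.
\end{proof}

\subsection{Funnels}

Equality in \eqref{eq:amgm} occurs when $(a/b)^q=r$. This points to layered graphs
in which each vertex has $r$ times as many outward neighbors as inward ones.

\begin{lemma}[Funnel Potential]\label{lem:funnel}
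Let $k\ge1$, and let $\ell:V\to\{0,\dots,k\}$ change by at most one along each
edge. Suppose that, for $0<i<k$, each vertex of level $i$ has at least a fraction
$\frac r{1+r}e^{-\eta_i}$ of its neighbors at level $i+1$, where $\eta_i\ge0$.
Then there is $f\in\cS$ that vanishes on level $0$ and is at least
\[
 \Delta\coloneqq r^{\gamma(k-1)}\exp\Bigl(-\frac1\eps\sum_i\eta_i\Bigr)
\]
on every other level.
\end{lemma}

\begin{proof}
Let $p_i=(1-\eps)\frac r{1+r}e^{-\eta_i}$. Define $\Delta_k=1$, and
$\Delta_i=\frac{p_i}{1-p_i}\Delta_{i+1}$ for $0<i<k$. Put
$f(x)=\sum_{i=1}^{\ell(x)}\Delta_i$. From a level $0<i<k$, the walk moves up with
probability at least $p_i$, whatever the controller does. The expected change in
$f$ is then at least $p_i\Delta_{i+1}-(1-p_i)\Delta_i=0$. From level $0$ the
function cannot decrease, and from level $k$ it decreases by at most one. Thus
$f\in\cS$.

The derivative of $\ln\frac p{1-p}$ with respect to $\ln p$ is at most $1/\eps$ for
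$p\le1-\eps$. By \eqref{eq:r}, it follows that
$\frac{p_i}{1-p_i}\ge r^\gamma e^{-\eta_i/\eps}$. Hence $\Delta_1\ge\Delta$.
\end{proof}

\section{Hitting Times on Arbitrary Graphs}\label{sec:hit}

Lemma~\ref{lem:slope} says that a steep edge requires many other edges at
comparable values of $f$. A covering argument on the range of $f$ turns this into
a bound with no logarithmic loss.

\begin{theorem}[Worst Case Hitting Time]\label{thm:hit}
Let $0<\eps\le1$ and $n-1\le m\le\binom n2$. The maximum of $\thit$ over
connected graphs with $n$ vertices and at most $m$ edges has order
$n(m/n)^{2\gamma-1}$, up to constants depending only on $\eps$. In particular,
the maximum over all connected graphs with $n$ vertices has order $n^{2\gamma}$.
\end{theorem}

\begin{proof}
The path has $\thit\ge n-1$. By monotonicity in $\eps$, we may therefore assume
that $\eps\le\eps_\star$.

\emph{Upper bound.} By Lemma~\ref{lem:trap}(b), it suffices to bound the
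oscillation of every $f\in\cS$. Fix $t\in(\min f,\max f)$ and put
$\eta=\eps/400$. For $R>0$, let $E_R$ be the set of edges with at least one end in
$\{|f-t|\le R\}$, and let $g_R^*$ be the largest slope on $E_R$.

Some edge $xy$ has $f(x)\le t<f(y)$. With $D=f(y)-f(x)$, we have $g_D^*\ge D$.
Let $R_0$ be the largest of the numbers $D,2D,4D,\dots$ for which
$g_{R_0}^*\ge\eta R_0$. Then $\wk(E_{R_0})\ge(\eta R_0)^q$. Choose $R$ among
$R_0,2R_0,4R_0,\dots$ to maximize $\wk(E_R)/R^q$. These choices ensure that
\[
 \wk(E_R)\ge(\eta R)^q,\qquad \wk(E_{2R})\le4\,\wk(E_R),\qquad g_{2R}^*<2\eta R .
\]

Apply Lemma~\ref{lem:slope} with $E''=E_R$, $E'=E_{2R}$, and
\[
 \omega=\min\bigl\{1,(4-2|f-t|/R)_+\bigr\}.
\]
This is allowed because both ends of each edge in $E_R$ satisfy $|f-t|\le3R/2$.
Since $|\omega(x)-\omega(y)|\le2g_{xy}/R$, the last term of \eqref{eq:local} is at
most
\[
 \frac2R\sum_{e\in E_{2R}}g_e^{q+1}
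 \le\frac2R(q+1)\,g_{2R}^*\,\wk(E_{2R})\le48\eta\,\wk(E_R)\le\frac\eps8\wk(E_R).
\]
The first inequality follows by integrating the distribution function of the
slopes. Absorbing this term gives $\wk(E_R)\le C|E_{2R}|$, and hence
$R\le C|E_{2R}|^\gamma$.

For an interval $I$, let $n(I)$ and $m(I)$ be the numbers of vertices and edges of
the subgraph induced by $f^{-1}(I)$. The interval $I_t=(t-3R,t+3R)$ has
$m(I_t)\ge|E_{2R}|$, so its length is at most $Cm(I_t)^\gamma$. Any compact
subinterval of $(\min f,\max f)$ is covered by finitely many of the $I_t$. By the
Vitali covering lemma, a disjoint subfamily $(I^{(j)})$ has at least one third of
its length. Since $m(I)\le n(I)^2$, H\"older's inequality gives
\[
 \sum_jm(I^{(j)})^\gamma\le\sum_jm(I^{(j)})^{2\gamma-1}n(I^{(j)})^{2-2\gamma}
 \le m^{2\gamma-1}n^{2-2\gamma}.
\]
This proves the upper bound.

\emph{Lower bound.} Let $G_k$ have layers of sizes $\lceil r^{i/2}\rceil$, for
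$0\le i\le k$, with consecutive layers completely joined. Its order is
$N_k\asymp r^{k/2}$. Call the vertex of layer $0$ its tip. For $0<i<k$, the
fraction of outward neighbors in layer $i$ is at least
\[
 \frac{r^{(i+1)/2}}{r^{(i+1)/2}+r^{(i-1)/2}+1}
 \ge\frac r{1+r}\exp\bigl(-r^{-(i-1)/2}\bigr).
\]
Lemma~\ref{lem:funnel} therefore applies with $\Delta\ge cN_k^{2\gamma}$.

If $m/n<N_1$, the path proves the claim. Otherwise, take the largest $k$ with
$N_k\le m/n$, so that $N_k\asymp m/n$, and put $s=\lfloor n/N_k\rfloor$. Join $s$
copies of $G_k$ by identifying the tip of each copy after the first with a vertex
in the last layer of the preceding copy. Attach a path to the last layer of the
final copy to reach $n$ vertices. There are at most $nN_k/2+n\le m$ edges, since
$m\ge N_1n\ge3n$.

Extend the levels of any one copy by $0$ on the earlier copies and by $k$ on
everything later. By Lemmas~\ref{lem:funnel} and~\ref{lem:trap}(c), passing from
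its last layer to its tip takes expected time at least $\Delta$. A walk from the
far end to the first tip must make all $s$ passages in turn. Hence
$\thit\ge s\Delta\ge cn(m/n)^{2\gamma-1}$.
\end{proof}

\section{Cover Times on Regular Graphs}\label{sec:regular}

On a regular graph, \eqref{eq:l1} gives $\thit\le n/\eps$, so no single target is
hard to reach. Covering can still be slow, because the walk may have to pass many
times through cut vertices placed at the narrow end of a funnel. The next lemma
limits how many such passages can be forced.

We use the following theorem of Singh and Lau \cite{SL}. If a random spanning
tree of a graph has expected degree at most $B_x$ at every vertex $x$, where the
$B_x$ are integers, then some spanning tree has degree at most $B_x+1$ at every
$x$.

\begin{lemma}[A Spanning Tree with Small Excess]\label{lem:excess}
Every connected $d$-regular graph has a spanning tree $T$ with
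$\deg_T\le4+\zeta$, where $\zeta:V\to[0,d]$ satisfies $\sum_x\zeta(x)\le2n/d$.
\end{lemma}

\begin{proof}
By Kirchhoff's formula, an edge $xy$ belongs to a uniform spanning tree with
probability equal to the effective resistance between $x$ and $y$
\cite[Chapter~4]{LP}. Identifying all other vertices cannot increase this
resistance, and it gives the value $2/(d+1)$. Thus the expected degree of $x$ is
$2d/(d+1)+\zeta(x)$ for some $\zeta(x)\in[0,d]$. The expected degrees sum to
$2(n-1)$, so $\sum_x\zeta(x)\le2n/(d+1)$. Apply the theorem of Singh and Lau to
the expected degrees, rounded up.
\end{proof}

\begin{theorem}[Worst Case Cover Time of Regular Graphs]\label{thm:regular}
Let $0<\eps\le1$ and $2\le d<n$, and put
\[
 \Xi(n,d)\coloneqq n+\frac nd\,\min\Bigl\{d^2,\frac nd\Bigr\}^\gamma .
\]
The maximum of $\tcov$ over connected $d$-regular graphs with at most $n$ vertices
lies between $c\,\Xi(n,d)$ and $C\,\Xi(n,d)\log^2n$.
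\end{theorem}

\begin{proof}
There is a connected $d$-regular circulant graph on $n$ or $n-1$ vertices, so the
maximum is at least $cn$. When $\gamma=1/2$, we have $\Xi\le2n$. By monotonicity
in $\eps$, we may again assume that $\eps\le\eps_\star$.

\emph{Upper bound.} Since $\Xi$ increases with $n$, we may suppose that the graph
has exactly $n$ vertices. Take $T$ and $\zeta$ from Lemma~\ref{lem:excess}. For
$f\in\cS$ with slope $g$, inequality \eqref{eq:l1} gives
\[
 \sum_{xy\in T}|f(x)-f(y)|\le\sum_x\deg_T(x)g(x)
 \le\frac{4n}\eps+\sum_x\zeta(x)g(x).
\]
Lemma~\ref{lem:slope} and regularity imply that
$|\{g\ge\lambda\}|\le Cn\lambda^{-q}$. For $\alpha,\beta>0$, we have
\[
 \int_0^\infty\min\{\alpha,\beta\lambda^{-q}\}\,\mathrm d\lambda
 =\frac{\alpha^{1-\gamma}\beta^\gamma}{1-\gamma}.
\]
We use this identity twice. First,
\[
 \sum_x\zeta(x)g(x)\le\int_0^\infty\min\Bigl\{\frac{2n}d,Cdn\lambda^{-q}\Bigr\}
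 \mathrm d\lambda\le C\,\frac nd\,d^{2\gamma}.
\]
Second, for every vertex $x$,
\[
 Pg(x)\le\frac1d\int_0^\infty\min\{d,Cn\lambda^{-q}\}\,\mathrm d\lambda
 \le C\Bigl(\frac nd\Bigr)^\gamma .
\]
Since $Pf-f\le Pg$, inequality \eqref{eq:slope} gives $\max g\le C(n/d)^\gamma$.
Hence we also have $\sum_x\zeta(x)g(x)\le C(n/d)^{1+\gamma}$.
Corollary~\ref{cor:tree} now proves the upper bound.

\emph{Construction for the lower bound.} If $d$ is bounded or $n<16d^2$, then
$\Xi\le Cn$ and we are done. Assume that $d$ is large in terms of $\eps$ and that
$n\ge16d^2$. Put
\[
 b=2\Bigl\lceil\frac d{2(1+r)}\Bigr\rceil,\quad a=d-b,\quad
 s=\min\Bigl\{\frac b2,\Bigl\lfloor\frac n{16d^2}\Bigr\rfloor\Bigr\},\quad
 n_0=2\Bigl\lceil\frac n{16sd}\Bigr\rceil .
\]
Then $n_0\ge2d$, $\frac n{8sd}\le n_0\le\frac n{4sd}$, and
$sd\asymp\min\{d^2,n/d\}$. Let $n_{i+1}$ be the largest even integer not exceeding
$n_ia/b$. For large $d$, we have $\frac{1+r}2n_i\le n_{i+1}\le rn_i$. Let $k$ be
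maximal subject to $n_0+\dots+n_k\le n/2$. It follows that
\begin{equation}\label{eq:k}
 1\le k\le C\log d,\qquad r^k\ge c\,n/n_0\ge c\min\{d^2,n/d\}.
\end{equation}

Take layers $L_0,\dots,L_k$ of these sizes, and call the vertices of $L_0$
\emph{hubs}. We add edges in three stages.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Join each vertex of $L_{i+1}$ in turn to the next $b$ vertices of $L_i$,
taken in cyclic order. The outward degrees in $L_i$ differ by at most one. Their
mean $n_{i+1}b/n_i$ lies in $(a-1,a]$, so each is $a-1$ or $a$.
\item Attach $s$ \emph{pockets} to each hub. A pocket is a new copy of $K_{d+1}$
with one edge deleted, in which both ends of the deleted edge are joined to the
hub.
\item Add edges inside each layer to bring every degree to $d$. In each layer, the
missing degrees lie in $[0,d]$, differ by at most one, and have even sum. The
layer has at least $2d$ vertices, so a simple graph with these degrees exists. In
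$L_k$, use a connected $a$-regular circulant graph.
\end{enumerate}
The resulting graph is simple, connected and $d$-regular. The pockets contain
$sn_0(d+1)\le n/2$ vertices, so its order is at most $n$.

\emph{Its cover time.} Give level $i$ to $L_i$ and level $0$ to the pockets. Since
$\frac{a-1}d\ge\frac r{1+r}-\frac3d$, Lemma~\ref{lem:funnel} applies with
$\eta_i=O(1/d)$. By \eqref{eq:k}, it provides $f\in\cS$ that vanishes on the hubs
and pockets and is at least
\[
 \Delta\ge c\min\{d^2,n/d\}^\gamma
\]
elsewhere. Whatever the controller does, a step from a hub enters $L_1$ with
probability at least $(1-\eps)(a-1)/d\ge1/4$. Let $N_t$ count the times before $t$
at which the walk is at a hub. Then
\[
 t+f(X_t)-\tfrac14\Delta N_t
\]
is a submartingale with bounded increments, under every strategy.

Start at a hub, and let $\tau$ be the first time by which every pocket has been
entered. We may assume that $\E\tau<\infty$. Each of the $sn_0$ pockets can be
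entered only from its hub, so $N_\tau\ge sn_0\ge n/(8d)$. Moreover,
$f(X_0)=f(X_\tau)=0$. Optional stopping gives $\E\tau\ge\Delta n/(32d)$. Together
with the bound $cn$, this proves the lower bound.
\end{proof}

\begin{corollary}[The Threshold $3-2\sqrt2$]\label{cor:threshold}
The maximum of $\tcov$ over connected regular graphs with at most $n$ vertices
lies between $cn^{2(1+\gamma)/3}$ and $Cn^{2(1+\gamma)/3}\log^2n$. For fixed
$\eps\in(0,1]$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\eps\ge3-2\sqrt2$.
\item $\thit=O(n)$ uniformly over connected graphs with $n$ vertices.
\item $\tcov\le n^{1+o(1)}$ uniformly over connected regular graphs with $n$
vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
The second term of $\Xi(n,d)$ equals $nd^{2\gamma-1}$ for $d\le n^{1/3}$, and
$(n/d)^{1+\gamma}$ for $d\ge n^{1/3}$. Its maximum therefore has order
$n^{2(1+\gamma)/3}$. By Theorems~\ref{thm:hit} and~\ref{thm:regular}, each of the
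three statements is equivalent to $\gamma=1/2$.
\end{proof}

\begin{remark}[Slow Regular Graphs Need Small Cuts]
Suppose that $G$ is $\kappa$-edge-connected. By the tree packing theorem of
Nash-Williams and Tutte \cite[Section~2.4]{Diestel}, doubling every edge produces
$\kappa$ edge-disjoint spanning trees. Applied to a random one of them, the
theorem of Singh and Lau gives a tree with $\deg_T\le4\deg/\kappa$. Inequality
\eqref{eq:l1} holds for every $\eps$, so Corollary~\ref{cor:tree} yields
\[
 \tcov\le C_0\,\frac{|E|}{\eps\kappa}\log^2n
\]
with an absolute constant $C_0$. In particular, a $d$-regular graph with edge
connectivity of order $d$ can be covered in $O(n\log^2n)$ steps for every fixed
$\eps>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The value functions of the covering problem are indexed by all sets of unvisited
states, but they lie in a single envelope set. Averaging them over a random
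target set reduces the cover time to the support functional of that set. This
gives an estimate that is accurate to $O(\log^2n)$ for every communicating credal
kernel, and that can be computed efficiently. For steered walks, a sharp slope
estimate on the same set determines the worst hitting time and the worst cover
exponent of regular graphs. Both change behavior at $\eps=3-2\sqrt2$.

We do not know whether $\tcov\le C\,\Theta\log n$ always holds. Such a bound would
be optimal, and would match the logarithmic losses in \cite{Matthews} and
\cite{FGM}. We have also not determined whether the logarithmic factor in
Theorem~\ref{thm:regular} can be removed, or how the constants in
Theorems~\ref{thm:hit} and~\ref{thm:regular} behave when $\eps$ tends to zero with
$n$.

\end{document}
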